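\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{hyperref}
\allowdisplaybreaks

\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vc}{\mathbf{c}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vq}{\mathbf{q}}
\newcommand{\mA}{\mathbf{A}}
\newcommand{\mB}{\mathbf{B}}
\newcommand{\BR}{\mathbb{R}}
\newcommand{\BE}{\mathbb{E}}
\newcommand{\BP}{\mathbb{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\Reg}{\mathrm{BLReg}}
\newcommand{\res}{\mathrm{res}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\eps}{\varepsilon}

\theoremstyle{plain}
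\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}

\title{Tight Regret Bounds for Online Non-Convex Bilevel Optimization\\
in Fixed Inner Dimension: Randomization Lowers the Price of Drift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the minimax local regret of nonconvex--strongly convex online bilevel optimization (OBO) when the inner variable has a fixed dimension $d$ and each round allows $K$ inner steps of $O(d)$ queries each.
Existing bounds for a constant $K$ are at least linear in the drift $H_{2,T}$ of the inner solution, while the existing lower bound involves only the variation $V_T$ of the objective.
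For budgets $V_T\le V$ and $H_{2,T}\le H$, we show that deterministic algorithms have minimax regret $\Theta(\min\{T,V+H\})$.
Randomized algorithms do polynomially better, although the oracle has no noise. For $H\ge 2V$ their minimax regret is
\[
\Theta\Big(\min\Big\{T,\ V^{\frac{2}{d+2}}H^{\frac{d}{d+2}}\big/\log^{\frac{2K}{d+2}}(H/V)\Big\}\Big).
\]
If the inner solution moves by a bounded amount in each round, the rate becomes $\Theta(V+V^{1-\theta}\min\{T,H\}^{\theta})$ with $\theta=d/(d+2^{K+1})$, uniformly in $K$.
In that case $\log_2\log_2T\pm O(1)$ inner steps are necessary and sufficient for regret $O(1+V_T)$.
The lower bounds allow derivatives of every order. The upper bounds come from one fully first-order algorithm that does not know $T$, $V$ or $H$.
\end{abstract}

\section{Introduction}

Online bilevel optimization (OBO) models a learner that adjusts an outer decision, such as a vector of hyperparameters, while the training problem beneath it changes. In round $t\in[T]$ the learner commits to a point $\vx_t$ of a closed convex set $\cX\subset\BR^{d_1}$ and is then evaluated on the problem
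\begin{align}
\min_{\vx\in\cX}F_t(\vx):=f_t(\vx,\vy_t^*(\vx)),\qquad \vy_t^*(\vx)=\mathop{\rm argmin}_{\vy\in\BR^{d}}g_t(\vx,\vy). \tag{P1}\label{P1}
\end{align}
Both functions are smooth, and $g_t$ is strongly convex in $\vy$.

Regret bounds for (\ref{P1}) involve the variation $V_T$ of $F_t$ and the squared path length $H_{2,T}$ of $\vy_t^*$. Only the first concerns the objective on which the learner is scored. The second appears because an algorithm has to locate $\vy_t^*(\vx_t)$ before it can evaluate $\nabla F_t(\vx_t)$.
Jia and Chen~\cite{jia2026fully} gave a fully first-order method, F$^2$OBO, with regret $O(1+V_T+H_{2,T})$ and $\Theta(\log T)$ inner steps per round. With one inner step their bound weakens to $O(T^{1/3}(1+V_T)+T^{2/3}P_T)$, where $P_T$ adds two gradient-variation terms to $H_{2,T}$. They suggest that the added terms are needed and that the powers of $T$ are hard to remove.

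They also give a one-dimensional example in which $\vy_t^*$ oscillates while $F_t$ stays fixed, so that $V_T=0$ and $H_{2,T}=\Theta(T)$. Both bounds are vacuous there, and they handle it with a long adaptive inner loop. This example leads to our question. \emph{If the objective is nearly static but the inner solution keeps moving, how much regret must an algorithm with a short inner loop pay?} We answer it up to constant factors for every fixed inner dimension.

\begin{table}[t]
\caption{Local regret with exact oracles and fixed inner dimension $d$. Here $V$ and $H$ bound $V_T$ and $H_{2,T}$, $\ell=1+\ln\max\{1,H/V\}$, $\theta=d/(d+2^{K+1})$, and $E_{2,T}$ is a gradient- and Hessian-variation term. All rates are capped at $T$. A $\Theta$ marks a minimax rate proved here. Rows marked $\dagger$ assume bounded jumps (Assumption~\ref{asm3}). HVP stands for Hessian-vector product.}
\label{tab:1}
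\begin{center}\small
\begin{tabular}{lcccc}
\toprule
\textbf{Algorithm}&\textbf{Inner steps}&\textbf{Grad.\ queries}&\textbf{HVP}&\textbf{Local regret}\\
\midrule
FSOBO~\cite{jia2026achieving}&$1$&$O(T)$&yes&$O(V+H+E_{2,T})$\\
AOBO~\cite{jia2026achieving}&adaptive&$O(T\log T+H)$&yes&$O(V)$\\
F$^2$OBO~\cite{jia2026fully}&$O(\log T)$&$O(T\log T)$&no&$O(V+H)$\\
F$^2$OBO~\cite{jia2026fully}&$1$&$O(T)$&no&$O(T^{1/3}V+T^{2/3}P_T)$\\
AF$^2$OBO~\cite{jia2026fully}&adaptive&$O(T^2+TH)$&no&$O(\log T+V)$\\
\midrule
Ours, deterministic&constant $K$&$O(T)$&no&$\Theta(V+H)$\\
Ours, randomized&constant $K$&$O(T)$&no&$\Theta\big(V+(V^2H^d/\ell^{2K})^{1/(d+2)}\big)$\\
Ours, randomized$^\dagger$&any $K$&$O(KT)$&no&$\Theta\big(V+V^{1-\theta}\min\{T,H\}^\theta\big)$\\
Ours, randomized$^\dagger$&$O(\log\log T)$&$O(T\log\log T)$&no&$\Theta(V)$\\
\bottomrule
\end{tabular}
\end{center}
\end{table}

\subsection{Our Contributions}

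We prove lower bounds for algorithms with $K$ inner steps per round (Theorems~\ref{thm:lb} and~\ref{thm:det}). To our knowledge they are the first lower bounds on bilevel local regret that involve the inner drift. They hold when the oracle returns derivatives of every order, and when the budget $H$ bounds all of $P_T$. For deterministic algorithms the bound is $\Omega(\min\{T,V+H\})$, already for $d_1=d=1$. Hence the term $H_{2,T}$ in the single-loop guarantees of~\cite{jia2026fully,jia2026achieving} cannot be removed by a better analysis or by any other deterministic method.

We match all the lower bounds with one fully first-order algorithm (Theorems~\ref{thm:ub} and~\ref{thm:ubb}). It guesses the inner solution at random and moves $\vx_t$ only when it can verify that a guess is accurate. Its bounds contain no gradient-variation term and no extra power of $T$, and their dependence on $H$ is sublinear. For example, when $V=1$, a single inner step gives sublinear regret for drift as large as $H=T^{1+2/d}$.

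The matching bounds show what one more inner step is worth. In general it gains a factor of order $\log^{2/(d+2)}(H/V)$ and no more. Under bounded jumps it changes the exponent from $d/(d+2^{K+1})$ to $d/(d+2^{K+2})$. On the one-dimensional class with bounded jumps and $V_T\le1$, which contains the oscillating example of~\cite{jia2026fully}, the best single-loop regret is $\Theta(T)$ without randomization and $\Theta(T^{1/5})$ with it. Table~\ref{tab:1} compares these results with earlier ones.

\subsection{Related Work}

\textbf{Online Bilevel Optimization.}
Local regret was introduced in~\cite{hazan2017}; see~\cite{hallak2026} for a recent single-level treatment without window averaging. Bilevel versions were studied in~\cite{tarzanagh2024,lin2023,bohne2024,nazari2025}. The works closest to ours are~\cite{jia2026fully}, which brings the penalty approach of~\cite{kwon2023,chen2025} to OBO, and~\cite{jia2026achieving}. The latter proves an $\Omega(1+V_T)$ lower bound for a linear-span class of algorithms and attains it with an adaptive inner loop. Both papers certify an inner iterate by the norm of the inner gradient. We use the same certificate, but we discard a round when the certificate fails. Finite differences have replaced HVPs before, for instance in~\cite{yang2023,nazari2025}.

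\textbf{Oracle Lower Bounds and Random Search.}
Lower bounds of order $\log\log(1/\eps)$ for strongly convex minimization go back to~\cite{nemirovsky1983} in one dimension and were extended in~\cite{arjevani2019,kornowski2020}. Our nested construction is in their spirit. We need a finer quantity, namely the small probability with which a randomized method succeeds after too few steps. Batches of queries are the standard model of parallel optimization~\cite{diakonikolas2020}, and redrawing a hidden sign in each block of rounds is the method of~\cite{besbes2015}. Recent lower bounds for offline first-order bilevel optimization~\cite{gu2026,pan2026} rely on oracle noise and high dimension, and we use neither. Our algorithm uses two classical tools: the finite-difference Newton method~\cite{dennis1983}, and the product-of-uniforms analysis of adaptive random search~\cite{zabinsky1992}.

\section{Preliminaries}

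\subsection{Notations and Assumptions}

We write $\|\cdot\|$ for the Euclidean norm and the operator norms it induces, and $\kappa_g:=L_{g,1}/\mu_g$. The mixed derivative $\nabla^2_{\vx\vy}g_t$ is a $d_1\times d$ matrix. The first two assumptions are those of~\cite{jia2026fully}. We add only a name, $D$, for the initial error, which also enters the constants there.

\begin{assumption}\label{asm1}
Each $f_t$ is $L_{f,0}$-Lipschitz and has an $L_{f,1}$-Lipschitz gradient, and $|F_t|\le M$ on $\cX$.
\end{assumption}

\begin{assumption}\label{asm2}
Each $g_t$ is $\mu_g$-strongly convex in $\vy$ and has an $L_{g,1}$-Lipschitz gradient. The blocks $\nabla^2_{\vx\vy}g_t$ and $\nabla^2_{\vy\vy}g_t$ are $L_{g,2}$-Lipschitz. At the starting point, $\|\vy_1^*(\vx_1)\|\le D$ for a constant $D\ge1$.
\end{assumption}

The next assumption is used only where we say so. It holds whenever the inner solutions stay in a bounded set, as they do in the oscillating example.

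\begin{assumption}[Bounded jumps]\label{asm3}
$\|\vy_t^*(\vx)-\vy_{t-1}^*(\vx)\|\le D$ for all $t\ge2$ and $\vx\in\cX$.
\end{assumption}

Under Assumptions~\ref{asm1} and~\ref{asm2}, $\nabla F_t$ is $L_F$-Lipschitz for a constant $L_F$, and $\|\nabla F_t\|\le\bar G:=(1+\kappa_g)L_{f,0}$ (Lemma~\ref{lem:basic}).

\subsection{Local Regret and Algorithms with a Short Inner Loop}

Fix $0<\gamma\le1/(2L_F)$ and let $\Pi_\cX$ be the projection onto $\cX$. The gradient mapping is $\cG_\cX(\vx,\vg,\gamma):=(\vx-\Pi_\cX(\vx-\gamma\vg))/\gamma$, and the bilevel local regret is
\[
\Reg(T):=\sum_{t=1}^TG_t^2,\qquad G_t:=\|\cG_\cX(\vx_t,\nabla F_t(\vx_t),\gamma)\|.
\]
We use the variation measures of~\cite{jia2026fully}:
\begin{gather*}
V_T:=\sum_{t=2}^T\sup_{\vx\in\cX}|F_t(\vx)-F_{t-1}(\vx)|,\qquad
H_{2,T}:=\sum_{t=2}^T\sup_{\vx\in\cX}\|\vy_t^*(\vx)-\vy_{t-1}^*(\vx)\|^2,\\
P_T:=H_{2,T}+\sum_{t=2}^T\sup_{\vx,\vy}\|\nabla_\vy f_t-\nabla_\vy f_{t-1}\|^2+\sum_{t=2}^T\sup_{\vx,\vy}\|\nabla_\vy g_t-\nabla_\vy g_{t-1}\|^2.
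\end{gather*}

An inner loop of $K$ steps evaluates derivatives at $K+1$ successive iterates, the last time to form the hypergradient. Our algorithm class keeps only this feature.

\begin{definition}\label{def:alg}
In round $t$, a \emph{$(K,m)$-algorithm} outputs $\vx_t$ and then submits batches $k=0,1,\dots,K$, each of at most $m$ points of $\cX\times\BR^d$. For each point it receives the values and all existing derivatives of $f_t$ and $g_t$. Every output and batch is an arbitrary measurable function of all earlier answers and of a random seed. The algorithm is \emph{deterministic} if it ignores the seed, and \emph{fully first-order} if it uses only $\nabla f_t$ and $\nabla g_t$.
\end{definition}

F$^2$OBO with $K$ inner steps is a deterministic $(K,2)$-algorithm, and FSOBO is a deterministic $(1,1)$-algorithm. As in these methods, only the functions of the current round can be queried.

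Throughout, $T\ge2$ and $K\ge1$, and the budgets satisfy $1\le V\le T$ and $H\ge1$. Our two randomized rates are
\begin{align*}
\Phi_K&:=\min\Big\{T,\ V+\big(V^2H^d/\ell^{2K}\big)^{\frac1{d+2}}\Big\},&\ell&:=1+\ln\max\{1,H/V\},\\
\Phi_K^{\rm b}&:=V+V^{1-\theta}\min\{T,H\}^{\theta},&\theta&:=\frac{d}{d+2^{K+1}}.
\end{align*}
Hidden constants may depend on the constants in the assumptions, on $\gamma$, $d$ and $m$, and on $K$ unless we say otherwise. They never depend on $T$, $V$, $H$ or $d_1$.

\section{Lower Bounds for a Short Inner Loop}\label{sec:3}

In this section $\cX=[-1,1]$ and $\gamma\le1$. The assumptions hold with the absolute constants $L_{f,0}=L_{f,1}=L_{g,1}=2$, $L_{g,2}=M=D=1$ and $\mu_g=1/2$.

\subsection{A Nested Random Instance}

The objective depends on a sign that can be seen only within distance $\eps$ of the inner solution. The inner solution is in turn hidden behind one independent random shift at each length scale.

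Fix a smooth $\chi_0:\BR\to[0,1]$ that equals $1$ on $(-\infty,1/4]$ and $0$ on $[1,\infty)$, and let $\chi(\vy):=\chi_0(\|\vy\|^2)$. The first three derivatives of $\chi$ have operator norm at most some $C_\chi\ge1$ that does not depend on $d$. Put
\[
a:=\frac1{8C_\chi},\qquad \psi(s):=\min\{s,s^2\},\qquad \Gamma:=\frac{4m^{1/d}}{a}.
\]
Let $\eps\le1\le\rho$ be integer powers of $4$. Let $s_j:=4^{-j}\rho$, and define $J$ by $s_J=\eps$. Draw independent vectors $\vu_0,\dots,\vu_{J-1}\in\BR^d$, with $\vu_j$ uniform on the ball of radius $a\psi(s_j)$ about the origin. Set $\vc_0:=0$ and $\vc_{j+1}:=\vc_j+\vu_j$, and let $\cB_j$ be the closed ball with center $\vc_j$ and radius $s_j$. For $\sigma\in\{-1,0,1\}$ define
\begin{equation}\label{eq:inst}
\begin{aligned}
g(x,\vy)&:=\frac12\|\vy\|^2-\sum_{j=0}^{J-1}\langle\vu_j,\vy-\vc_j\rangle\,\chi\Big(\frac{\vy-\vc_j}{s_j}\Big),\\
f(x,\vy)&:=\frac{x^2}2+\sigma a\eps^2\sin\Big(\frac x\eps\Big)\chi\Big(\frac{\vy-\vc_J}{\eps}\Big).
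\end{aligned}
\end{equation}
The balls $\cB_j$ are nested and the inner solution is $\vc_J$. The objective is therefore
\[
F^\sigma(x)=x^2/2+\sigma a\eps^2\sin(x/\eps)
\]
for every outcome of the shifts. Redrawing the shifts costs at most $\rho^2$ in $P_T$ and nothing in $V_T$.

The two branches of $\psi$ reflect the two smoothness conditions on $g$. A bounded Hessian permits a shift of order $s$ at scale $s$, and a Lipschitz Hessian permits a shift of order $s^2$. We call a query $(x,\vy)$ a \emph{hit} if $\vy\in\cB_J$. The main estimate bounds the probability of a hit.

\begin{lemma}\label{lem:hit}
Fix $\sigma$ and a deterministic strategy that sends $K+1$ adaptive batches of at most $m$ queries to the random pair (\ref{eq:inst}). The probability that some query is a hit is at most
\begin{align*}
&C\rho^{-d}(1+\ln\rho)^K&&\text{if }\eps=1,\text{ where }C=C(d,m,K),\\
&4\Gamma^{2d}\eps^{d/2^K}&&\text{if }\rho=1.
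\end{align*}
\end{lemma}

\subsection{Regret Lower Bounds}

Suppose that a hit has probability at most $p$ in each round. We redraw the shifts in every round and the sign about every $1/p$ rounds. Each new sign costs $O(\eps^2)$ in $V_T$ and causes regret of order $\eps^2/p$. The sequence continues until one of the three budgets runs out, which gives regret of order
\begin{equation}\label{eq:three}
\min\big\{T\eps^2,\ H\eps^2/\rho^2,\ V/p\big\}.
\end{equation}
Optimizing $\rho$ or $\eps$ yields the following theorem.

\begin{theorem}\label{thm:lb}
For every $(K,m)$-algorithm there are two sequences, fixed in advance and each with $V_T\le V$ and $H_{2,T}\le P_T\le H$, such that:
\begin{itemize}
\item[(i)] the first satisfies Assumptions~\ref{asm1} and~\ref{asm2}, and $\BE[\Reg(T)]\ge c\,\Phi_K$ with $c=c(d,m,K)>0$;
\item[(ii)] the second satisfies Assumptions~\ref{asm1}--\ref{asm3}, and $\BE[\Reg(T)]\ge c'\,\Phi_K^{\rm b}$ with $c'=c'(d,m)>0$.
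\end{itemize}
\end{theorem}

Against a deterministic algorithm the adversary can avoid hits altogether. In high dimension, hits are too rare to help a randomized one.

\begin{theorem}\label{thm:det}
For every deterministic $(K,m)$-algorithm there is a sequence satisfying Assumptions~\ref{asm1}--\ref{asm3}, with $V_T\le V$ and $P_T\le H$, such that
\[
\Reg(T)\ge c\min\{T,V+H\},\qquad c=c(m,K)>0.
\]
If $d\ge\log_2(8m^2T)$, the same bound holds in expectation for every randomized $(K,m)$-algorithm, with $c$ depending only on $K$.
\end{theorem}

In these instances $F_t$ is a strongly convex function of one variable, and $g_t$ does not depend on $x$. The drift term therefore comes entirely from locating the inner solution.

\section{A Fully First-Order Algorithm with Matching Regret}\label{sec:4}

\subsection{Guess-and-Verify Online Bilevel Optimizer (GVOBO)}

The algorithm uses the parameters
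\[
C_0:=\max\Big\{1,\frac{2\sqrt dL_{g,2}}{\mu_g}\Big\},\quad
C_1:=(1+\kappa_g)(L_{f,1}+C_0L_{f,0}),\quad
R:=4\kappa_g(D+2\kappa_g\gamma\bar G),\quad
\nu_t:=\frac1{C_0t}.
\]
A \emph{probe} at $\vy$ in round $t$ consists of the $d+1$ simultaneous gradient queries $(\vx_t,\vy)$ and $(\vx_t,\vy+\nu_t\mathbf e_i)$, $i\in[d]$. Let the $i$th columns of $\widehat\mB$ and $\widehat\mA$ be, respectively, the $\vx$-part and the $\vy$-part of $(\nabla g_t(\vx_t,\vy+\nu_t\mathbf e_i)-\nabla g_t(\vx_t,\vy))/\nu_t$. The probe yields a residual, a Newton point and a hypergradient estimate:
\begin{gather*}
\res_t(\vy):=\|\nabla_\vy g_t(\vx_t,\vy)\|/\mu_g,\qquad
\mathcal N_t(\vy):=\vy-\widehat\mA^{-1}\nabla_\vy g_t(\vx_t,\vy),\\
\widetilde\nabla_t(\vy):=\nabla_\vx f_t(\vx_t,\vy)-\widehat\mB\widehat\mA^{-1}\nabla_\vy f_t(\vx_t,\vy).
\end{gather*}
The error of $\widetilde\nabla_t(\vy)$ is at most the computable number $C_1(\res_t(\vy)+\nu_t)$.

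Algorithm~\ref{alg:gv} keeps a warm start $\vz_t$ and launches two chains from it. The search chain $\vy_t^k$ makes a fresh uniform guess at every step, which suits large jumps. Its first guess comes before any query of the round, so its radius $h_t$ is learned from earlier rounds. The Newton chain $\vw_t^k$ guesses once and then takes Newton steps, which suits bounded jumps. We call round $t$ \emph{accepted} if the test in line~\ref{line:test} succeeds.

\begin{algorithm}[t]
\caption{Guess-and-Verify Online Bilevel Optimizer (GVOBO)}\label{alg:gv}
\textbf{Input}: $\vx_1$, $K$, $\gamma$; set $\vz_1=0$ and $h_1=1$
\begin{algorithmic}[1]
\FOR{$t=1$ to $T$}
\STATE output $\vx_t$
\STATE draw independently $\omega_0,\dots,\omega_K,\omega'$ uniform on the unit ball of $\BR^d$ and $\vartheta$ uniform on $[-1,1]$
\STATE $\vy_t^0\leftarrow\vz_t+h_t\omega_0$, \ $\vw_t^0\leftarrow\vz_t+R\max\{\vartheta,0\}^2\omega'$; \ probe $\vz_t,\vy_t^0,\vw_t^0$
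\FOR{$k=1$ to $K$}
\STATE $\vy_t^k\leftarrow\vy_t^{k-1}+\res_t(\vy_t^{k-1})\,\omega_k$, \ $\vw_t^k\leftarrow\mathcal N_t(\vw_t^{k-1})$; \ probe $\vy_t^k,\vw_t^k$
\ENDFOR
\STATE let $\widehat\vy_t$ minimize $\res_t$ over $\{\vz_t,\vy_t^K,\vw_t^K\}$
\STATE $\widehat\cG_t\leftarrow\cG_\cX(\vx_t,\widetilde\nabla_t(\widehat\vy_t),\gamma)$, \ $e_t\leftarrow C_1(\res_t(\widehat\vy_t)+\nu_t)$
\STATE \textbf{if} $4e_t\le\|\widehat\cG_t\|$ \textbf{then} $\vx_{t+1}\leftarrow\vx_t-\gamma\widehat\cG_t$ \textbf{else} $\vx_{t+1}\leftarrow\vx_t$\label{line:test}
\STATE $\vz_{t+1}\leftarrow\vz_t-\nabla_\vy g_t(\vx_t,\vz_t)/L_{g,1}$, \ $h_{t+1}\leftarrow\max\{h_t/2,\ 2\,\res_t(\vz_t)\}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

GVOBO is a fully first-order $(K,3(d+1))$-algorithm, and none of its parameters depends on $T$, $V$ or $H$.

\begin{theorem}\label{thm:ub}
Under Assumptions~\ref{asm1} and~\ref{asm2}, if $V_T\le V$ and $H_{2,T}\le H$, Algorithm~\ref{alg:gv} satisfies
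\[
\BE[\Reg(T)]=O(\Phi_K).
\]
Moreover, $\Reg(T)=O(\min\{T,V+H\})$ for every value of the random draws. In particular this holds for the deterministic algorithm that sets them all to zero.
\end{theorem}

\begin{theorem}\label{thm:ubb}
Under Assumptions~\ref{asm1}--\ref{asm3}, if $V_T\le V$ and $H_{2,T}\le H$, Algorithm~\ref{alg:gv} satisfies $\BE[\Reg(T)]=O(\Phi_K^{\rm b})$, with a constant that does not depend on $K$.
\end{theorem}

\subsection{Discussion on the Minimax Rates}

For each fixed $m\ge3(d+1)$, Theorems~\ref{thm:lb}, \ref{thm:det}, \ref{thm:ub} and~\ref{thm:ubb} give the minimax rates in Table~\ref{tab:1}. The rates are the same whether $H$ bounds $H_{2,T}$ or $P_T$, and whether the oracle returns gradients or all derivatives. So in fixed inner dimension, neither small gradient variation nor second-order information improves the order of the worst-case regret.

Since the constants under bounded jumps are uniform in $K$, we can also find the length of the inner loop at which drift stops mattering.

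\begin{corollary}\label{cor:loglog}
Fix $d$ and $m$, and suppose Assumptions~\ref{asm1}--\ref{asm3} hold. With $K=\lceil\log_2(2d\log_2T)\rceil$, Algorithm~\ref{alg:gv} has expected regret $O(1+V_T)$ and makes $O(T\log\log T)$ gradient queries. Conversely, if a $(K,m)$-algorithm has expected regret $O(1)$ on all sequences with $V_T\le1$, then $K\ge\log_2\log_2T-O(1)$. The constants here do not depend on $K$.
\end{corollary}

Our probes use $d+1$ gradients. Sublinear regret without any drift term is possible even with the query budget of single-loop F$^2$OBO, by guessing the solution of the linear system as well.

\begin{proposition}\label{prop:two}
Under Assumptions~\ref{asm1}--\ref{asm3}, there is a fully first-order $(1,2)$-algorithm with $\BE[\Reg(T)]=O(V^{1/(d+1)}T^{d/(d+1)})$ whenever $V_T\le V$.
\end{proposition}

\section{Conclusion and Discussion}

We have found the price of inner drift for OBO with a short inner loop in fixed inner dimension. Deterministic algorithms pay linearly in $H_{2,T}$. Randomized algorithms pay a smaller power, which is set by the probability that a few adaptive guesses land near the inner solution. The same probability governs the lower bounds and the algorithm, so the rates agree down to their logarithmic factors.

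The results have three limitations. First, the constants in the randomized upper bounds are at least exponential in $d$. Theorem~\ref{thm:det} shows that the gain from randomization disappears once $d$ is of order $\log T$, so GVOBO is not a method for large models. Second, the lower bounds use the fact that past functions cannot be queried again. Third, we prove tightness only for $m\ge3(d+1)$. For $K=1$, $m=2$, $V=1$ and bounded jumps, our results place the exponent of $T$ between $d/(d+4)$ and $d/(d+1)$, and its exact value remains open.

\begin{thebibliography}{99}\small
\bibitem{arjevani2019} Y.~Arjevani, O.~Shamir, and R.~Shiff. Oracle complexity of second-order methods for smooth convex optimization. \emph{Mathematical Programming}, 178, 2019.
\bibitem{besbes2015} O.~Besbes, Y.~Gur, and A.~Zeevi. Non-stationary stochastic optimization. \emph{Operations Research}, 63(5), 2015.
\bibitem{bohne2024} J.~Bohne, D.~Rosenberg, G.~Kazantsev, and P.~Polak. Online nonconvex bilevel optimization with Bregman divergences. arXiv:2409.10470, 2024.
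\bibitem{chen2025} L.~Chen, Y.~Ma, and J.~Zhang. Near-optimal nonconvex-strongly-convex bilevel optimization with fully first-order oracles. \emph{JMLR}, 26(109), 2025.
\bibitem{dennis1983} J.~E. Dennis and R.~B. Schnabel. \emph{Numerical Methods for Unconstrained Optimization and Nonlinear Equations}. Prentice-Hall, 1983.
\bibitem{diakonikolas2020} J.~Diakonikolas and C.~Guzm\'an. Lower bounds for parallel and randomized convex optimization. \emph{JMLR}, 21, 2020.
\bibitem{ghadimi2018} S.~Ghadimi and M.~Wang. Approximation methods for bilevel programming. arXiv:1802.02246, 2018.
\bibitem{gu2026} Z.~Gu, Q.~Wu, and J.~Yang. An $\Omega(\kappa_y^8\epsilon^{-6})$ lower bound for stochastic NC-SC bilevel optimization with first-order oracles. arXiv:2609.21905, 2026.
\bibitem{hallak2026} N.~Hallak. A stationarity-based regret framework for time-varying nonconvex composite optimization. arXiv:2611.27218, 2026.
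\bibitem{hazan2017} E.~Hazan, K.~Singh, and C.~Zhang. Efficient regret minimization in non-convex games. In \emph{ICML}, 2017.
\bibitem{jia2026fully} T.~Jia and C.~Chen. Fully first-order algorithms for online non-convex bilevel optimization. arXiv:2602.11665, 2026.
\bibitem{jia2026achieving} T.~Jia, H.~Wang, and C.~Chen. Achieving better local regret bound for online non-convex bilevel optimization. arXiv:2602.06457, 2026.
\bibitem{kornowski2020} G.~Kornowski and O.~Shamir. High-order oracle complexity of smooth and strongly convex optimization. arXiv:2010.06642, 2020.
\bibitem{kwon2023} J.~Kwon, D.~Kwon, S.~Wright, and R.~D. Nowak. A fully first-order method for stochastic bilevel optimization. In \emph{ICML}, 2023.
\bibitem{lin2023} S.~Lin, D.~Sow, K.~Ji, Y.~Liang, and N.~Shroff. Non-convex bilevel optimization with time-varying objective functions. In \emph{NeurIPS}, 2023.
\bibitem{nazari2025} P.~Nazari, B.~Hou, D.~A. Tarzanagh, L.~Shen, and G.~Michailidis. Stochastic regret guarantees for online zeroth- and first-order bilevel optimization. arXiv:2511.01126, 2025.
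\bibitem{nemirovsky1983} A.~S. Nemirovsky and D.~B. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{pan2026} L.~Pan and J.~Yang. Optimal stochastic bilevel optimization with first-order oracles. arXiv:2610.01843, 2026.
\bibitem{tarzanagh2024} D.~A. Tarzanagh, P.~Nazari, B.~Hou, L.~Shen, and L.~Balzano. Online bilevel optimization: Regret analysis of online alternating gradient methods. In \emph{AISTATS}, 2024.
\bibitem{yang2023} Y.~Yang, P.~Xiao, and K.~Ji. Achieving $O(\epsilon^{-1.5})$ complexity in Hessian/Jacobian-free stochastic bilevel optimization. In \emph{NeurIPS}, 2023.
\bibitem{zabinsky1992} Z.~B. Zabinsky and R.~L. Smith. Pure adaptive search in global optimization. \emph{Mathematical Programming}, 53, 1992.
\end{thebibliography}

\appendix

\section{Preliminary Lemmas}

\begin{lemma}[{\cite{ghadimi2018,tarzanagh2024}; see also~\cite{jia2026fully}}]\label{lem:basic}
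Under Assumptions~\ref{asm1} and~\ref{asm2}, $\vy_t^*$ is $\kappa_g$-Lipschitz, and
\[
\nabla F_t(\vx)=\nabla_\vx f_t-\nabla^2_{\vx\vy}g_t\,[\nabla^2_{\vy\vy}g_t]^{-1}\nabla_\vy f_t,
\]
with the right side evaluated at $(\vx,\vy_t^*(\vx))$. In particular $\|\nabla F_t\|\le\bar G$. The map $\nabla F_t$ is $L_F$-Lipschitz, where $L_F$ depends only on $L_{f,0},L_{f,1},L_{g,1},L_{g,2}$ and $\mu_g$.
\end{lemma}

Let $\vx\in\cX$, $\cG=\cG_\cX(\vx,\vg,\gamma)$ and $\cG'=\cG_\cX(\vx,\vg',\gamma)$. Firm nonexpansiveness of $\Pi_\cX$ gives
\begin{equation}\label{eq:firm}
\|\cG-\cG'\|^2\le\langle\vg-\vg',\cG-\cG'\rangle.
\end{equation}
Hence $\|\cG-\cG'\|\le\|\vg-\vg'\|$. Taking $\vg'=0$ gives $\|\cG\|^2\le\langle\vg,\cG\rangle$ and $G_t\le\bar G$. Every algorithm thus has $\Reg(T)\le\bar G^2T$.

\begin{lemma}\label{lem:stable}
If $\vx_t=\vx_s$ and $\sup_\cX|F_t-F_s|\le\gamma G_s^2/8$, then $G_s/8\le G_t\le4G_s$.
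\end{lemma}
\begin{proof}
Let $\vx=\vx_t$, and let $\cG$ and $\cG'$ be the gradient mappings of $F_t$ and $F_s$ at $\vx$. The function $\Psi=F_t-F_s$ is $2L_F$-smooth, and the points $\vx-\gamma\cG$ and $\vx-\gamma\cG'$ lie in $\cX$. By (\ref{eq:firm}) and Taylor's inequality at $\vx$,
\begin{align*}
\gamma(G_t-G_s)^2\le\langle\nabla\Psi(\vx),\gamma\cG-\gamma\cG'\rangle
&\le\Psi(\vx-\gamma\cG')-\Psi(\vx-\gamma\cG)+L_F\gamma^2(G_t^2+G_s^2)\\
&\le\frac\gamma4G_s^2+\frac\gamma2(G_t^2+G_s^2).
\end{align*}
This rearranges to $G_t^2+G_s^2/2\le4G_tG_s$, which implies both inequalities.
\end{proof}

We write $X\preceq Y$ if $\BP(X\le s)\ge\BP(Y\le s)$ for all $s$. This order is preserved by nondecreasing maps and by multiplication with an independent nonnegative variable. Below, $\xi_k:=U_k^{1/d}$, where $U_0,U_1,\dots$ are uniform on $[0,1]$ and independent of each other and of everything else. Thus $\BP(\xi_k\le s)=\min\{1,s^d\}$ for $s\ge0$.

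\begin{lemma}\label{lem:unif}
\begin{itemize}
\item[(a)] For fixed $c>0$, $\BP(\xi_0\cdots\xi_K\le c/\rho)=\Theta(\rho^{-d}(1+\ln\rho)^K)$ uniformly over $\rho\ge1$.
\item[(b)] For all $s>0$, $\BP\big(\prod_{k=0}^K\xi_k^{2^{-k}}\le s\big)\le4s^d$.
\item[(c)] If $\vy$ is uniform on a closed ball of radius $r$ in $\BR^d$ that contains $\vy^*$, then $\|\vy-\vy^*\|\preceq2r\xi_0$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) The variable $-\ln(U_0\cdots U_K)$ is a sum of $K+1$ independent standard exponentials. Hence $\BP(U_0\cdots U_K\le u)=u\sum_{j=0}^K\ln^j(1/u)/j!$ for $0<u\le1$. Taking $u=(c/\rho)^d$ proves the claim for large $\rho$. On a compact range of $\rho$, both sides are positive and continuous.

(b) Condition on $\xi_1,\dots,\xi_K$. The probability is at most $s^d\prod_{k=1}^K\BE[U_k^{-2^{-k}}]=s^d/\prod_{k=1}^K(1-2^{-k})$. The last product is at least $\frac12(1-\sum_{k\ge2}2^{-k})=\frac14$.

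(c) Shrink the ball toward $\vy^*$ by a factor $s\in[0,1]$. The image lies in the ball, has relative volume $s^d$, and is within distance $2rs$ of $\vy^*$.
\end{proof}

\section{Proof of Section~\ref{sec:3}}

Lemma~\ref{lem:reg} checks that the instances are admissible. We then prove Lemma~\ref{lem:hit}, turn it into the bound (\ref{eq:three}) in Lemma~\ref{lem:block}, and choose the parameters.

\begin{lemma}\label{lem:reg}
For every outcome of the shifts, the pair (\ref{eq:inst}) has the following properties.
\begin{itemize}
\item[(a)] $\cB_0\supset\dots\supset\cB_J$. The inner solution is $\vc_J$, and $\|\vc_J\|\le\rho/6$. The smoothness, convexity and boundedness conditions on $f$, $g$ and $F^\sigma$ hold with the constants of Section~\ref{sec:3}.
\item[(b)] Passing to another such pair with the same $\rho$ and $\eps$ adds at most $\rho^2$ to $P_T$. It adds at most $\eps^2$ to $V_T$, and nothing if $\sigma$ is unchanged.
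\item[(c)] For every $x\in\cX$, $\frac12\sum_{\sigma=\pm1}\cG_\cX(x,\nabla F^\sigma(x),\gamma)^2\ge a^2\eps^2$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Since $\|\vu_j\|\le s_j/8$, the ball $\cB_{j+1}$ lies within distance $3s_j/8$ of $\vc_j$. Let $\phi_j$ be the $j$th summand in $g$. It is affine where $\|\vy-\vc_j\|\le s_j/2$ and vanishes outside $\cB_j$. Its second and third derivatives are therefore supported on the shell $s_j/2\le\|\vy-\vc_j\|\le s_j$, and these shells are pairwise disjoint. The product rule and $\|\vu_j\|\le a\min\{s_j,s_j^2\}$ give
\[
\|\nabla\phi_j\|\le2C_\chi\|\vu_j\|\le\frac{s_j}4,\qquad
\|\nabla^2\phi_j\|\le\frac{3C_\chi\|\vu_j\|}{s_j}\le\frac38,\qquad
\|\nabla^3\phi_j\|\le\frac{4C_\chi\|\vu_j\|}{s_j^2}\le\frac12.
\]
So $\nabla^2_{\vy\vy}g$ has spectrum in $[5/8,11/8]$ and is $\frac12$-Lipschitz, and $\nabla^2_{\vx\vy}g=0$. Near $\vc_J$ all cutoffs equal $1$, so $\nabla_\vy g=\vy-\sum_j\vu_j=\vy-\vc_J$ there. Thus $\vc_J$ is the minimizer, and $\|\vc_J\|\le\sum_js_j/8\le\rho/6$.

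The second term of $f$ has absolute value at most $1/8$, gradient norm at most $2aC_\chi\eps=\eps/4$, and Hessian norm at most $4aC_\chi=1/2$. The conditions on $f$ and $F^\sigma$ follow.

(b) We have $\|\nabla_\vy g-\vy\|\le\sum_js_j/4\le\rho/3$ everywhere. The increment of $P_T$ is therefore at most $(\rho/3)^2+(\eps/2)^2+(2\rho/3)^2\le\rho^2$. The claim on $V_T$ follows from the formula for $F^\sigma$.

(c) The point $x-\gamma\nabla F^\sigma(x)=(1-\gamma)x-\gamma\sigma a\eps\cos(x/\eps)$ lies in $[-1,1]$, so the gradient mapping equals $\nabla F^\sigma(x)$. The average of its square is $x^2+a^2\eps^2\cos^2(x/\eps)$. This is at least $a^2\eps^2$ because $|x|\ge\eps|\sin(x/\eps)|$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:hit}}

Define the \emph{depth} of a query $(x,\vy)$ as the number of balls $\cB_0,\dots,\cB_J$ that contain $\vy$. Let $j_k$ be the largest depth in batches $0,\dots,k$, with $j_{-1}:=0$, and put $r_k:=s_{j_k}$. Then $r_{-1}=\rho$, and a hit occurs exactly when $r_K=s_{J+1}=\eps/4$.

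Fix $j\le J$. The shifts $\vu_0,\dots,\vu_{j-1}$ determine $\cB_0,\dots,\cB_j$. They therefore determine whether a given query has depth at most $j$, and if so its depth. They also determine the answer to such a query, because $\phi_j,\dots,\phi_{J-1}$ and the second term of $f$ vanish on the open set $\vy\notin\cB_j$. By induction over the batches, the event $\{j_k=j\}$ is determined by $\vu_0,\dots,\vu_{j-1}$. On this event, so are the points of batch $k+1$.

Condition on values of $\vu_0,\dots,\vu_{j-1}$ for which $j_k=j$. The remaining shifts keep their original law. For $j<i\le J$ we have $\vc_i=\vc_j+\vu_j+\dots+\vu_{i-1}$. Conditioning further on all shifts except $\vu_j$ and comparing volumes, we find that a fixed point lies in $\cB_i$ with probability at most $(s_i/(a\psi(s_j)))^d$.

We claim that for $-1\le k<K$ and all $s>0$,
\begin{equation}\label{eq:step}
\BP(r_{k+1}\le s\mid r_k)\le\big(\Gamma s/\psi(r_k)\big)^d.
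\end{equation}
If $s\ge r_k/4$, the right side is at least $1$. If $s<s_{J+1}$, the left side is $0$. Otherwise let $s_{i+1}$ be the largest scale that is at most $s$, so that $j_k<i\le J$ and $s_i\le4s$. The event $r_{k+1}\le s$ then says that one of at most $m$ points lies in $\cB_i$, and a union bound gives (\ref{eq:step}). Consequently,
\[
r_{k+1}\succeq\psi(r_k)\,\xi_{k+1}/\Gamma.
\]

If $\eps=1$, then $r_k\ge1/4$ and so $\psi(r_k)\ge r_k/4$. Induction gives $r_K\succeq\rho\,\xi_0\cdots\xi_K/(4\Gamma)^{K+1}$. A hit implies $r_K\le1$, and Lemma~\ref{lem:unif}(a) gives the first bound.

If $\rho=1$, then $\psi(r_k)=r_k^2$. Induction gives $r_K\succeq\prod_{k=0}^K(\xi_k/\Gamma)^{2^{K-k}}$. Taking $2^K$th roots and using $\sum_k2^{-k}\le2$ and Lemma~\ref{lem:unif}(b), we obtain
\[
\BP(r_K\le\eps)\le\BP\Big(\prod_{k=0}^K\xi_k^{2^{-k}}\le\Gamma^2\eps^{1/2^K}\Big)\le4\Gamma^{2d}\eps^{d/2^K}.
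\]
This is the second bound. \qed

\subsection{Proof of Theorems~\ref{thm:lb} and~\ref{thm:det}}

\begin{lemma}\label{lem:block}
Suppose that $\rho^2\le H$ and that $p>0$ bounds the hit probability of every strategy in Lemma~\ref{lem:hit}. For every $(K,m)$-algorithm there is a sequence satisfying Assumptions~\ref{asm1} and~\ref{asm2}, with $V_T\le V$ and $P_T\le H$, such that
\[
\BE[\Reg(T)]\ge\frac{a^2}{16}\min\Big\{T\eps^2,\ \frac{H\eps^2}{\rho^2},\ \frac Vp\Big\}.
\]
If $\rho=1$, the sequence also satisfies Assumption~\ref{asm3}.
\end{lemma}
\begin{proof}
Define the positive integers
\[
N:=\min\{T-1,\lfloor H/\rho^2\rfloor\},\qquad
n:=\min\{N,\lceil1/(2p)\rceil\},\qquad
b:=\min\{\lfloor N/n\rfloor,\lfloor V/\eps^2\rfloor\}.
\]
Round $1$ uses (\ref{eq:inst}) with $\sigma=0$ and all shifts zero, so $\vy_1^*=0$. It is followed by $b$ blocks of $n$ rounds. Each block has an independent uniform sign $\sigma\in\{-1,1\}$, and each of its rounds has fresh independent shifts. After the last block the functions stay fixed. By Lemma~\ref{lem:reg}, every outcome satisfies the stated assumptions, with $P_T\le bn\rho^2\le H$ and $V_T\le b\eps^2\le V$.

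Consider one block, and condition on the seed and on all earlier rounds. Couple the runs with $\sigma=1$ and $\sigma=-1$ by giving them the same shifts. An answer depends on $\sigma$ only if the query is a hit. So the event that the first $n-1$ rounds of the block contain no hit is the same in both runs, and on this event all $n$ outputs of the block agree.

Given the past, the algorithm follows a deterministic strategy within a round. The event therefore has probability at least $1-(n-1)p\ge1/2$. By Lemma~\ref{lem:reg}(c), the expected regret of the block is at least $na^2\eps^2/2$.

If $n=N$, then $bn=N$. Otherwise $n\ge1/(2p)$ and $bn\ge\min\{N/2,V/(4p\eps^2)\}$. Also $N\ge\frac12\min\{T,H/\rho^2\}$. This proves the bound on average over the random sequence, and hence for some fixed sequence.
\end{proof}

We also need the bound $\Omega(V)$, which~\cite{jia2026achieving} proves for a smaller class of algorithms. Take $g_t=\|\vy\|^2/2$ and $f_t=x^2/2+\sigma_ta\sin x$. Use independent uniform signs in the first $\lfloor V\rfloor$ rounds and keep the last sign afterwards. Then $V_T\le V$ and $P_T=0$. In these rounds $x_t$ is independent of $\sigma_t$, so Lemma~\ref{lem:reg}(c) with $\eps=1$ gives, for some choice of signs,
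\begin{equation}\label{eq:V}
\BE[\Reg(T)]\ge a^2V/2.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
(i) If $H\le V$, then $\Phi_K\le2V$ and (\ref{eq:V}) suffices. Otherwise put $\rho_*:=(\ell^KH/V)^{1/(d+2)}\ge1$. Then
\begin{equation}\label{eq:rho}
\frac{V\rho_*^d}{\ell^K}=\frac H{\rho_*^2}=\Big(\frac{V^2H^d}{\ell^{2K}}\Big)^{\frac1{d+2}},\qquad
\frac{\ell}{d+2}\le1+\ln\rho_*\le(K+2)\ell.
\end{equation}
If $\rho_*^2>H$, then again $\Phi_K\le2V$. If not, take $\eps=1$ and let $\rho$ be the power of $4$ in $(\rho_*/4,\rho_*]$. Lemma~\ref{lem:hit} allows $p=O(\ell^K/\rho_*^d)$, and Lemma~\ref{lem:block} gives regret $\Omega(\min\{T,H/\rho_*^2\})$. The larger of this bound and (\ref{eq:V}) is $\Omega(\Phi_K)$.

(ii) Let $\bar H:=\min\{T,H\}$. If $\bar H\le V$, then $\Phi_K^{\rm b}\le2V$ and (\ref{eq:V}) suffices. Otherwise put $\eps_*:=(V/\bar H)^{(1-\theta)/2}<1$, so that
\begin{equation}\label{eq:eps}
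\bar H\eps_*^2=V\eps_*^{-d/2^K}=V^{1-\theta}\bar H^\theta\ge\Phi_K^{\rm b}/2.
\end{equation}
Take $\rho=1$ and let $\eps$ be the power of $4$ in $(\eps_*/4,\eps_*]$. With $p=4\Gamma^{2d}\eps^{d/2^K}$ we have $\bar H\eps^2\ge\Phi_K^{\rm b}/32$ and $V/p\ge\Phi_K^{\rm b}/(8\Gamma^{2d})$. Lemma~\ref{lem:block} gives the claim, and no constant depends on $K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:det}]
By (\ref{eq:V}), it is enough to prove a bound of order $\min\{T,H\}$. Take $\rho=1$.

For a deterministic algorithm, let $\eps$ be the largest power of $4$ with $\eps^{1/2^K}\le a^2/(128m^2)$. Since $\Gamma\le4m/a$, Lemma~\ref{lem:hit} bounds the hit probability by $4\cdot8^{-d}<1$. Let $N=\min\{T,\lfloor H\rfloor\}$ and run the algorithm with $\sigma=1$. In each of the rounds $1,\dots,N$ in turn, choose shifts for which no query is a hit. Keep the functions fixed afterwards.

The run with the same shifts and $\sigma=-1$ produces the same first $N$ outputs. Both sequences satisfy Assumptions~\ref{asm1}--\ref{asm3}, with $V_T=0$ and $P_T\le H$. By Lemma~\ref{lem:reg}(c), one of them has regret at least $a^2\eps^2N$.

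For a randomized algorithm with $d\ge\log_2(8m^2T)$, let $\eps$ be the largest power of $4$ with $\eps^{1/2^K}\le a^2/32$. The hit probability is at most $4m^22^{-d}\le1/(2T)$. Lemma~\ref{lem:block} then gives expected regret at least $a^2\eps^2\min\{T,H\}/16$.
\end{proof}

\section{Proof of Section~\ref{sec:4}}

Lemma~\ref{lem:probe} bounds the errors of a probe. Lemma~\ref{lem:path} shows that the accepted rounds carry regret $O(V)$ in total. The two theorems then follow from lower bounds on the probability of acceptance. We write
\[
\dist_t(\vy):=\|\vy-\vy_t^*(\vx_t)\|,\qquad \Delta_t:=\dist_t(\vz_t),\qquad c_0:=\min\{1,1/(10\kappa_gC_1)\}.
\]

\begin{lemma}\label{lem:probe}
For every probe, $\widehat\mA$ is invertible, $\dist_t(\vy)\le\res_t(\vy)\le\kappa_g\dist_t(\vy)$, and
\[
\|\widetilde\nabla_t(\vy)-\nabla F_t(\vx_t)\|\le C_1(\dist_t(\vy)+\nu_t),\qquad
\dist_t(\mathcal N_t(\vy))\le C_0\max\{\dist_t(\vy),\nu_t\}^2.
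\]
\end{lemma}
\begin{proof}
The bounds on $\res_t$ follow from strong convexity and smoothness. Write $\vy^*=\vy_t^*(\vx_t)$, $r=\dist_t(\vy)$ and $\nu=\nu_t$. Each column of $\widehat\mA$ or $\widehat\mB$ is within $L_{g,2}\nu/2$ of the corresponding column of the Hessian block at $(\vx_t,\vy)$. The errors in operator norm are thus at most $\sqrt dL_{g,2}\nu/2\le C_0\mu_g\nu/4\le\mu_g/4$. In particular $\|\widehat\mA^{-1}\|\le2/\mu_g$.

Let $\mA$, $\mB$ and $\vb$ be the values of $\nabla^2_{\vy\vy}g_t$, $\nabla^2_{\vx\vy}g_t$ and $\nabla_\vy f_t$ at $(\vx_t,\vy^*)$, and let $\widehat\vb=\nabla_\vy f_t(\vx_t,\vy)$. Both $\|\widehat\mA-\mA\|$ and $\|\widehat\mB-\mB\|$ are at most $C_0\mu_g(r+\nu)/2$, and $\|\mB\mA^{-1}\|\le\kappa_g$. Hence
\[
\widehat\mB\widehat\mA^{-1}\widehat\vb-\mB\mA^{-1}\vb
=(\widehat\mB-\mB)\widehat\mA^{-1}\widehat\vb+\mB\mA^{-1}(\mA-\widehat\mA)\widehat\mA^{-1}\widehat\vb+\mB\mA^{-1}(\widehat\vb-\vb)
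\]
has norm at most $(1+\kappa_g)C_0L_{f,0}(r+\nu)+\kappa_gL_{f,1}r$. The error in $\nabla_\vx f_t$ adds at most $L_{f,1}r$, which proves the hypergradient bound.

Finally, $\nabla_\vy g_t(\vx_t,\vy)=\bar\mA(\vy-\vy^*)$, where $\bar\mA$ is the average of $\nabla^2_{\vy\vy}g_t(\vx_t,\cdot)$ over the segment from $\vy^*$ to $\vy$. We have $\|\widehat\mA-\bar\mA\|\le C_0\mu_g(\nu+r)/4$. So $\mathcal N_t(\vy)-\vy^*=\widehat\mA^{-1}(\widehat\mA-\bar\mA)(\vy-\vy^*)$ has norm at most $C_0(\nu+r)r/2\le C_0\max\{r,\nu\}^2$.
\end{proof}

\begin{lemma}\label{lem:path}
Suppose that $V_T\le V$ and $H_{2,T}\le H$. The following hold for every value of the random draws, with constants that do not depend on $K$.
\begin{itemize}
\item[(a)] Round $t$ is accepted if $\max\{\dist_t(\vy),\nu_t\}\le c_0G_t$ for some $\vy\in\{\vz_t,\vy_t^K,\vw_t^K\}$.
\item[(b)] $\sum_{t\ \mathrm{accepted}}G_t^2\le4(2M+V)/\gamma$.
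\item[(c)] $\sum_t\Delta_t^2=O(V+H)$ and $\sum_th_t^2=O(V+H)$. Under Assumption~\ref{asm3}, $\Delta_t\le R/4$ for all $t$.
\end{itemize}
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:probe}, $\|\widetilde\nabla_t(\widehat\vy_t)-\nabla F_t(\vx_t)\|\le e_t$. Hence $|\,\|\widehat\cG_t\|-G_t|\le e_t$.

(a) We have $\res_t(\widehat\vy_t)\le\kappa_gc_0G_t$, so $e_t\le2\kappa_gC_1c_0G_t\le G_t/5$. Then $\|\widehat\cG_t\|\ge G_t-e_t\ge4e_t$.

(b) In an accepted round, $\frac34\|\widehat\cG_t\|\le G_t\le\frac54\|\widehat\cG_t\|$, and (\ref{eq:firm}) gives
\[
\langle\nabla F_t(\vx_t),\widehat\cG_t\rangle\ge\|\widehat\cG_t\|^2-e_t\|\widehat\cG_t\|\ge\tfrac34\|\widehat\cG_t\|^2.
\]
Smoothness and $\gamma L_F\le1/2$ then give $F_t(\vx_t)-F_t(\vx_{t+1})\ge\frac\gamma2\|\widehat\cG_t\|^2$. In all other rounds $\vx_{t+1}=\vx_t$. Moreover,
\[
\sum_{t=1}^T\big(F_t(\vx_t)-F_t(\vx_{t+1})\big)=F_1(\vx_1)-F_T(\vx_{T+1})+\sum_{t=2}^T\big(F_t(\vx_t)-F_{t-1}(\vx_t)\big)\le2M+V.
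\]
This proves (b), and also $\sum_t\|\vx_{t+1}-\vx_t\|^2\le2\gamma(2M+V)$.

(c) A gradient step of size $1/L_{g,1}$ contracts the distance to the minimizer by the factor $1-1/\kappa_g$. With Lemma~\ref{lem:basic}, this gives
\begin{equation}\label{eq:track}
\Delta_{t+1}\le(1-1/\kappa_g)\Delta_t+\kappa_g\|\vx_{t+1}-\vx_t\|+\sup_{\vx\in\cX}\|\vy_{t+1}^*(\vx)-\vy_t^*(\vx)\|.
\end{equation}
Also $\Delta_1\le D$. The triangle inequality in $\ell_2$ yields
\[
\Big(\sum_t\Delta_t^2\Big)^{1/2}\le\kappa_g\Big(D+\kappa_g\sqrt{2\gamma(2M+V)}+\sqrt H\Big).
\]
Summing $h_{t+1}^2\le h_t^2/4+4\kappa_g^2\Delta_t^2$ gives the bound on $\sum_th_t^2$. Finally $\|\vx_{t+1}-\vx_t\|\le\frac43\gamma G_t\le2\gamma\bar G$. Under Assumption~\ref{asm3}, induction on (\ref{eq:track}) then gives $\Delta_t\le\kappa_g(D+2\kappa_g\gamma\bar G)=R/4$.
\end{proof}

We record two consequences. Let $S_0$ be the set of rounds with $c_0G_t<\nu_t$ or $\Delta_t\le c_0G_t$. By (a), a round of $S_0$ with $c_0G_t\ge\nu_t$ is accepted. Since $\sum_t\nu_t^2=O(1)$, part (b) gives
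\begin{equation}\label{eq:S0}
\sum_{t\in S_0}G_t^2=O(V).
\end{equation}

Next, $G_t$, $\Delta_t$ and $h_t$ are determined before the draws of round $t$. Let $S$ be a set of rounds such that the event $t\in S$ is also determined before these draws. Suppose that, given the past, each round of $S$ is accepted with probability at least $p$. Then (b) gives
\begin{equation}\label{eq:accept}
\BE\sum_{t\in S}G_t^2\le\frac1p\,\BE\sum_{t\ \mathrm{accepted}}G_t^2=O(V/p).
\end{equation}

\subsection{Proof of Theorem~\ref{thm:ub}}

Outside $S_0$ we have $G_t<\Delta_t/c_0$. So (\ref{eq:S0}) and Lemma~\ref{lem:path}(c) give $\Reg(T)=O(V+H)$ for every value of the draws. Together with $\Reg(T)\le\bar G^2T$, this proves the second claim, and also the first when $H\le V$.

Now let $H>V$. Fix a number $\rho\ge1$, which is used only in the analysis, and split the rounds outside $S_0$ into
\[
S_1:\ h_t>\rho G_t,\qquad
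S_2:\ \Delta_t\le h_t\le\rho G_t,\qquad
S_3:\ h_t\le\rho G_t\ \text{ and }\ h_t<\Delta_t.
\]

\emph{Rounds in $S_1$.} By Lemma~\ref{lem:path}(c), $\sum_{t\in S_1}G_t^2\le\sum_th_t^2/\rho^2=O(H/\rho^2)$.

\emph{Rounds in $S_2$.} Each ball from which the search chain samples contains $\vy_t^*(\vx_t)$. The first has radius $h_t$, and the ball for $\vy_t^k$ has radius at most $\kappa_g\dist_t(\vy_t^{k-1})$. Given the past, $K+1$ applications of Lemma~\ref{lem:unif}(c) yield
\[
\dist_t(\vy_t^K)\preceq(2\kappa_g)^{K+1}\rho G_t\,\xi_0\cdots\xi_K.
\]
Since $t\notin S_0$, we have $\nu_t\le c_0G_t$. By Lemmas~\ref{lem:path}(a) and~\ref{lem:unif}(a), the round is accepted with probability $\Omega(\rho^{-d}(1+\ln\rho)^K)$. Thus (\ref{eq:accept}) gives
\[
\BE\sum_{t\in S_2}G_t^2=O\big(V\rho^d/(1+\ln\rho)^K\big).
\]

\emph{Rounds in $S_3$.} In these rounds the radius $h_t$ is too small and at least doubles. We charge them to other rounds with comparable regret.

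Let $\delta_t:=\sup_\cX|F_t-F_{t-1}|$, and cut $[T]$ into consecutive \emph{phases} as follows. A phase that starts at round $s$ ends at the first $s'\ge s$ such that $s'=T$, or $s'$ is accepted, or $\delta_{s+1}+\dots+\delta_{s'+1}>\gamma G_s^2/8$. Within a phase $\vx_t=\vx_s$, and Lemma~\ref{lem:stable} gives
\begin{equation}\label{eq:phase}
G_s/8\le G_t\le4G_s\qquad(s\le t\le s').
\end{equation}
The three ways of ending a phase give, respectively, $G_s^2\le\bar G^2$, $G_s^2\le64G_{s'}^2$, and $G_s^2\le\frac8\gamma\sum_{i=s+1}^{s'+1}\delta_i$. The index ranges in the last bound are disjoint for different phases. With Lemma~\ref{lem:path}(b), we obtain
\begin{equation}\label{eq:starts}
\sum_{\text{phases}}G_s^2=O(V).
\end{equation}

A phase with $G_s=0$ has no regret, so fix a phase with $G_s>0$. For $s\le t\le s'+1$, let $\bar h_t$ be the projection of $h_t$ onto the interval $[c_0G_s/8,\,8\rho G_s]$. In every round $\bar h_{t+1}\ge\bar h_t/2$. For $t\in S_3$, (\ref{eq:phase}) gives $\bar h_t=\max\{h_t,c_0G_s/8\}\le4\rho G_s$, and
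\[
h_{t+1}\ge2\Delta_t>2\max\{h_t,c_0G_t\}\ge2\bar h_t.
\]
Hence $\bar h_{t+1}\ge2\bar h_t$ for $t\in S_3$. Therefore, within the phase, the rounds in $S_3$ outnumber the other rounds by at most $\log_2(64\rho/c_0)$. Using (\ref{eq:phase}), summing over phases and applying (\ref{eq:starts}), we get
\[
\sum_{t\in S_3}G_t^2\le1024\sum_{t\notin S_3}G_t^2+O\big(V(1+\ln\rho)\big).
\]

\emph{Total.} Since $1+\ln\rho=O(\rho^d/(1+\ln\rho)^K)$, these estimates and (\ref{eq:S0}) give
\[
\BE[\Reg(T)]=O\Big(\frac{V\rho^d}{(1+\ln\rho)^K}+\frac H{\rho^2}\Big).
\]
Taking $\rho=\rho_*$ and using (\ref{eq:rho}) and $\Reg(T)\le\bar G^2T$ completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:ubb}}

No constant in this proof depends on $K$. Let $\bar H=\min\{T,H\}$ and fix $\eps\in(0,1]$. Lemma~\ref{lem:path}(c) gives $\sum_t\Delta_t^2=O(V+\bar H)$. So the rounds with $G_t\le\eps\Delta_t$ contribute $O(\eps^2(V+\bar H))$.

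Consider a round $t\notin S_0$ with $G_t>\eps\Delta_t$. Lemma~\ref{lem:probe} and $C_0\nu_t\le1$ give, by induction on $k$,
\[
C_0\max\{\dist_t(\vw_t^k),\nu_t\}\le\max\big\{(C_0\dist_t(\vw_t^0))^{2^k},\ C_0\nu_t\big\}.
\]
Put
\[
\eta:=\Delta_t/R\in(0,1/4],\qquad s:=\eps^{1/2^K}\sqrt{c_0\eta}\,/C_0.
\]
Since $K\ge1$ and $R\ge1$, we have $(C_0s)^{2^K}\le\eps c_0\eta\le c_0G_t$. Also $\nu_t\le c_0G_t$ and $C_0\ge1$. By Lemma~\ref{lem:path}(a), the round is accepted whenever $\dist_t(\vw_t^0)\le s$.

If $\Delta_t\le s$, this happens when $\vartheta\le0$, which has probability $1/2$. If $\Delta_t>s$, consider the event $\vartheta\in[\sqrt\eta,2\sqrt\eta]$, which has probability $\sqrt\eta/2$. On this event $\vw_t^0$ is uniform on a ball about $\vz_t$ with radius in $[\Delta_t,4\Delta_t]$. Lemma~\ref{lem:unif}(c) bounds the probability of acceptance from below by
\[
\frac{\sqrt\eta}2\Big(\frac s{8\Delta_t}\Big)^d
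=\frac12\,\eta^{\frac{1-d}2}\Big(\frac{\sqrt{c_0}}{8C_0R}\Big)^d\eps^{d/2^K}
\ge\frac12\Big(\frac{\sqrt{c_0}}{8C_0R}\Big)^d\eps^{d/2^K}.
\]
The last expression is at most $1/2$, so it is a lower bound in both cases. By (\ref{eq:S0}) and (\ref{eq:accept}),
\[
\BE[\Reg(T)]=O\big(V\eps^{-d/2^K}+\eps^2(V+\bar H)\big).
\]
Take $\eps=1$ if $\bar H\le V$. Otherwise take $\eps=\eps_*$ and use (\ref{eq:eps}). \qed

\subsection{Proof of Corollary~\ref{cor:loglog} and Proposition~\ref{prop:two}}

\begin{proof}[Proof of Corollary~\ref{cor:loglog}]
For the stated $K$ we have $\theta\le1/\log_2T$, so $T^\theta\le2$ and $\Phi_K^{\rm b}\le3V$. If $1+V_T\le T$, apply Theorem~\ref{thm:ubb} with $V=1+V_T$. Otherwise use $\Reg(T)\le\bar G^2T$. Each round makes at most $3(d+1)(K+1)$ queries.

For the converse, Theorem~\ref{thm:lb}(ii) with $V=1$ and $H=T$ forces $T^\theta=O(1)$. This means $d+2^{K+1}=\Omega(\log T)$.
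\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:two}]
Batch $0$ queries $(\vx_t,\vz_t)$, and $\vz_t$ is updated as in Algorithm~\ref{alg:gv}. Let $L_v:=L_{f,0}/\mu_g$. Draw $\vy$ uniformly from the ball of radius $R$ about $\vz_t$. Independently, draw $\vv$ uniformly from the ball of radius $L_v$ about $0$. Batch $1$ queries $(\vx_t,\vy)$ and $(\vx_t,\vy+\nu_t\vv)$. Put
\[
(\vq_\vx,\vq_\vy):=\big(\nabla g_t(\vx_t,\vy+\nu_t\vv)-\nabla g_t(\vx_t,\vy)\big)/\nu_t.
\]

Let $\mA,\mB,\vb$ be as in the proof of Lemma~\ref{lem:probe}, and let $\vv^*:=\mA^{-1}\vb$, so that $\|\vv^*\|\le L_v$. Both $\|\vq_\vy-\mA\vv\|$ and $\|\vq_\vx-\mB\vv\|$ are at most $L_{g,2}L_v(\dist_t(\vy)+L_v\nu_t)$. Hence
\begin{align*}
\vq_\vy-\nabla_\vy f_t(\vx_t,\vy)&=\mA(\vv-\vv^*)+O(\dist_t(\vy)+\nu_t),\\
\nabla_\vx f_t(\vx_t,\vy)-\vq_\vx-\nabla F_t(\vx_t)&=-\mB(\vv-\vv^*)+O(\dist_t(\vy)+\nu_t).
\end{align*}
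By the first line, the computable number $e_t':=\res_t(\vy)+\|\vq_\vy-\nabla_\vy f_t(\vx_t,\vy)\|+\nu_t$ is within constant factors of $\dist_t(\vy)+\|\vv-\vv^*\|+\nu_t$. By the second, the estimate $\nabla_\vx f_t(\vx_t,\vy)-\vq_\vx$ has error at most $C_2e_t'$, where $C_2$ depends only on the problem constants. Update $\vx_t$ by line~\ref{line:test}, with this estimate and $e_t:=C_2e_t'$.

Lemma~\ref{lem:path}(b) and the bound $\Delta_t\le R/4$ remain valid, since their proofs use only that $e_t$ bounds the error of the estimate. The round is accepted if $e_t\le G_t/5$. This holds whenever $\max\{\dist_t(\vy),\|\vv-\vv^*\|,\nu_t\}\le c_1G_t$, for a small constant $c_1\le\min\{R,L_v\}/\bar G$.

By Lemma~\ref{lem:unif}(c), a round with $G_t\ge\max\{\eps,\nu_t/c_1\}$ is therefore accepted with probability $\Omega(\eps^{2d})$. The other rounds contribute $O(1+T\eps^2)$. So (\ref{eq:accept}) gives $\BE[\Reg(T)]=O(1+T\eps^2+V\eps^{-2d})$. Taking $\eps=(V/T)^{1/(2d+2)}$ completes the proof.
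\end{proof}

\end{document}
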